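# ON OPTIMAL STRONGLY BALANCED CLUSTERINGS: A CONSTANT FACTOR APPROXIMATION FOR EQUAL CLUSTER WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of dividing a weighted point set into $k$ clusters of exactly equal weight with least total squared error. We give a deterministic polynomial-time algorithm whose approximation ratio is an absolute constant. The dimension and $k$ are part of the input, and neither the cluster weights nor the number of clusters are relaxed. The computed clustering corresponds to a vertex of the gravity polytope and is therefore induced by a power diagram. A constant ratio is also obtained in every metric space for every fixed integer power of the distance, whereas for unequal cluster weights no constant ratio is possible unless $\mathbb P=\mathbb{NP}$. The proof rests on a second result: a closest integer vector with respect to a transportation norm can be approximated within a constant factor in polynomial time.

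**Key words.** balanced clustering, $k$-means, capacitated clustering, gravity polytope, power diagram, approximation algorithm, transportation norm

**AMS subject classifications.** 68W25, 90C27, 91C20, 68U05

## 1. Introduction

Electoral districts, work loads and the cells of a uniform quantizer are all required to have the same weight. The standard model for such tasks is *balanced $k$-means*: divide $m$ weighted points of $\mathbb R^d$ into $k$ clusters of equal weight so that the total squared distance of the points to the centers of gravity of their clusters is minimal.

The geometry of this problem is well understood. Extending [2], Brieden and Gritzmann [7] showed that it amounts to maximizing an ellipsoidal norm over the *gravity polytope*, and they characterized the vertices and the local maxima in terms of power diagrams. Their aim was the design of approximation algorithms. The problem is $\mathbb{NP}$-hard even for clusters of three points [22], and, to our knowledge, all known algorithms with a constant ratio restrict $k$ or $d$, violate the cluster weights, or open additional clusters.

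We show that none of these concessions is needed. First we reduce the problem to rounding a vector to the integers in a transportation norm. Then we solve this rounding problem up to a constant factor. The key is a rigidity property: a vector that is small on every ball cannot be shortened by more than a constant factor by subtracting an integer vector. Hence rounding decisions are needed only in balls in which the optimum itself has a substantial cost.

For balanced variants of Lloyd's method and their analysis, see [4], [5], [20]. Approximations of related norm maximization problems, with ratios depending on $d$ and $k$, are given in [6].

Section 2 fixes the notation, states the results and compares them with earlier work. Section 3 reduces clustering to rounding. Section 4 proves the rigidity property. Sections 5 and 6 describe and analyze the rounding algorithm, and section 7 contains some final remarks.

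## 2. Basic notation and main results

**2.1. Balanced clusterings.** Let $X=\{x_1,\dots,x_m\}$ consist of different points of a metric space $(M,\operatorname{dist})$, for instance a Minkowski space. Let $\omega_1,\dots,\omega_m$ and $\kappa_1,\dots,\kappa_k$ be positive numbers with the same sum. A *clustering* $\mathcal C$ is given by numbers $\xi_{i,j}\ge0$ with $\sum_i\xi_{i,j}=1$ for each $j$. It is *integer* if all $\xi_{i,j}$ are $0$ or $1$, and *strongly balanced* if $\sum_j\xi_{i,j}\omega_j=\kappa_i$ for each $i$. For a fixed integer $p\ge1$ put

$$\operatorname{cost}_p(\mathcal C)=\sum_{i=1}^k\ \inf_{s\in M}\ \sum_{j=1}^m\xi_{i,j}\,\omega_j\operatorname{dist}(x_j,s)^p .$$

We use the Turing machine model. The weights and the numbers $\operatorname{dist}(x_j,x_l)^p$ are given as rationals.

In Euclidean space with $p=2$, the infimum is attained at the center of gravity $c_i$ of the $i$th cluster, and

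$$\operatorname{cost}_2(\mathcal C)=\sum_j\omega_j\|x_j\|^2-\sum_i\kappa_i\|c_i\|^2. \tag{2.1}$$

The vectors $\mathbf c=(c_1,\dots,c_k)$ of the strongly balanced clusterings form the *gravity polytope* $Q$. By [7, Theorem 2.1], $\mathbf c$ is a vertex of $Q$ if and only if $\mathcal C$ admits a *strongly feasible power diagram*. In particular, the $i$th cell of such a diagram contains exactly those $x_j$ with $\xi_{i,j}>0$.

**2.2. Transportation norms.** Let $V$ be a finite set. For $b,\psi\in\mathbb R^V$ and $S\subset V$ we write $b(S)=\sum_{v\in S}b(v)$ and $\langle\psi,b\rangle=\sum_v\psi(v)b(v)$. Further, $\mathbf 1_S$ and $\mathbf 1_v$ denote indicator vectors, and $t_+=\max\{t,0\}$.

Let $\delta$ be a pseudometric on $V$. We call $\psi$ *$\delta$-Lipschitz* if $|\psi(x)-\psi(y)|\le\delta(x,y)$ for all $x,y$. A *flow* is a function $f:V\times V\to[0,\infty[$. Its boundary and its cost are

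$$\partial f(x)=\sum_y\bigl(f(x,y)-f(y,x)\bigr),\qquad \delta(f)=\sum_{x,y}f(x,y)\delta(x,y).$$

For $b(V)=0$, the *transportation norm* of $b$ is

$$\|b\|_\delta=\min\{\delta(f):\partial f=b\}=\max\{\langle\psi,b\rangle:\psi\text{ is $\delta$-Lipschitz}\}.$$

Given symmetric lengths $\ell(x,y)\ge0$, their *path metric* is the pseudometric of shortest paths. A function $\psi$ is Lipschitz for it if and only if $|\psi(x)-\psi(y)|\le\ell(x,y)$ for all $x,y$.

**2.3. Main results.** Our first main result is the following.

**THEOREM 2.1.** *For each integer $p\ge1$ there are a constant $\gamma_p$ and a deterministic polynomial-time algorithm which, for every instance with $\kappa_1=\dots=\kappa_k$, computes a strongly balanced clustering whose $\operatorname{cost}_p$ is at most $\gamma_p$ times the optimum. If all $\omega_j$ are $1$ and $k$ divides $m$, the clustering is integer.*

We record two consequences.

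**COROLLARY 2.2.** *For equal cluster weights in Euclidean space, with $d$ and $k$ part of the input, one can compute in polynomial time a strongly balanced clustering that admits a strongly feasible power diagram and whose total squared error is at most $\gamma_2$ times the optimum.*

**COROLLARY 2.3.** *Partitioning a finite metric space into $k$ classes of equal cardinality so as to minimize the sum of all distances within the classes can be approximated in polynomial time within the factor $2\gamma_1$.*

The problem in Theorem 2.1 is the case of uniform capacitated clustering in which the total capacity equals the total weight. For capacitated $k$-median, that is, $p=1$, the ratio $O(\log k)$ can be achieved in polynomial time [1]. Constant ratios are known if the capacities are exceeded by a factor $1+\varepsilon$ [8], [13], or if $(1+\varepsilon)k$ clusters are used [19]; see also [10] for low dimensions. For $p=1,2$ there are algorithms that are exponential in $k$ [12], [14]. In fixed dimension there are quasi-polynomial approximation schemes, and a polynomial one for $p=1$ in the plane [11]. The problem of Corollary 2.3 was treated for fixed $k$ in [17].

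The hypothesis of equal cluster weights cannot be dropped, as a simple reduction shows.

**PROPOSITION 2.4.** *Fix $p\ge1$ and $\lambda>1$. It is $\mathbb{NP}$-hard to approximate the least $\operatorname{cost}_p$ of a strongly balanced clustering within any constant factor, even if $X\subset\mathbb R$, all $\omega_j$ are $1$, and $\max_i\kappa_i\le\lambda\min_i\kappa_i$.*

Theorem 2.1 is derived from our second main result.

**THEOREM 2.5.** *There are an absolute constant $\gamma\ge 1$ and a deterministic polynomial-time algorithm which, given a rational metric $\delta_0$ on a finite set $V$ and $b_0\in\mathbb Q^V$ with $b_0(V)\in\mathbb Z$, computes $z\in\mathbb Z^V$ with $z(V)=b_0(V)$ and*

$$\|b_0-z\|_{\delta_0}\le\gamma\cdot\min\bigl\{\|b_0-z^*\|_{\delta_0}:z^*\in\mathbb Z^V,\ z^*(V)=b_0(V)\bigr\}.$$

Its proof, in sections 4–6, adapts three known ideas. The growing and merging of balls in Lemma 4.2 is modeled on the vortex ball construction of Jerrard [18] and Sandier [23]. Lower bounds from growing neighborhoods are familiar from Goemans and Williamson [16]. Paying for connections with the radii of merged components, as in Lemma 6.1, is in the spirit of [3] and [16].

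## 3. Balanced clusterings and integer vectors

In this section we assume Theorem 2.5 and prove the other statements of section 2.

Scale the weights so that $\kappa_i=1$, and let $\mu$ be the measure with mass $\omega_j$ at $x_j$. For finitely supported measures $\nu,\nu'$ of the same mass, let $W_p(\nu,\nu')^p$ be the least cost of transporting $\nu$ to $\nu'$ at the unit price $\operatorname{dist}^p$. Recall that $W_p$ is a metric.

Fix any strongly balanced clustering $(\xi_{i,j})$ and any $s_1,\dots,s_k\in M$. Put $E_i=\sum_j\xi_{i,j}\omega_j\operatorname{dist}(x_j,s_i)^p$ and $E=\sum_iE_i$. The algorithm will not depend on these choices, so it suffices to bound its cost by $\gamma_pE$. The first step is a standard filtering argument; cf. [9].

**LEMMA 3.1.** *One can compute in polynomial time a set $V\subset X$ and a measure $\nu$ on $V$ of mass $k$ with $\nu(v)\ge1/2$ for all $v\in V$ and $W_p(\mu,\nu)\le6E^{1/p}$.*

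*Proof.* For $x\in X$ let $r(x)$ be the least radius of a closed ball about $x$ of $\mu$-mass at least $1/2$. At least half of the $i$th cluster lies within distance $(2E_i)^{1/p}$ of $s_i$. Hence $r(x_j)\le\operatorname{dist}(x_j,s_i)+(2E_i)^{1/p}$ for all $i,j$. Minkowski's inequality for the weights $\xi_{i,j}\omega_j$ gives $(\sum_j\omega_jr(x_j)^p)^{1/p}\le3E^{1/p}$.

Scan $X$ in order of nondecreasing $r$, and put $x$ into $V$ if its distance to each earlier member of $V$ exceeds $2r(x)$. Obtain $\nu$ by moving each point of $X$ to a nearest member of $V$. Then $x$ moves by at most $2r(x)$. Different $v,w\in V$ have distance greater than $2\max\{r(v),r(w)\}$, so $v$ receives its whole ball of radius $r(v)$. ∎

Let $\delta_0$ be the path metric of the lengths $\operatorname{dist}^p$ on $V$. For $p>1$ it can be much smaller than $\operatorname{dist}^p$. The next lemma shows that this does no harm, because every point of $V$ has enough mass to serve as a relay.

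**LEMMA 3.2.** *Given $z\in\mathbb Z^V$ with $z(V)=k$, one can compute in polynomial time a nonnegative $N\in\mathbb Z^V$ with $N(V)=k$ and $W_p(\nu,N)\le18p\,\|\nu-z\|_{\delta_0}^{1/p}$.*

*Proof.* Take a cheapest flow with boundary $\nu-z$ for the lengths $\operatorname{dist}^p$ that is supported on a spanning tree, and root the tree. For a vertex $v$ other than the root, let $\ell_v$ be the length of the edge to its parent, and let $\theta_v\in[0,1[$ be the fractional part of the $\nu$-mass of the subtree at $v$. The net upward flow on this edge is congruent to $\theta_v$ modulo $1$. Thus

$$\sum_v\min\{\theta_v,1-\theta_v\}\,\ell_v\le\|\nu-z\|_{\delta_0}.$$

We choose new upward flows $y_v\in\{\theta_v,\theta_v-1\}$. If $\theta_v\le1/2$, let $y_v=\theta_v$. For each vertex, list its remaining children $c$ by nonincreasing $\ell_c$. Cut the list into blocks, completing a block as soon as the sum of its numbers $1-\theta_c$ exceeds $1/2$. This sum is then less than $1$. Put $y_c=\theta_c$ for the last member of each complete block, and $y_c=\theta_c-1$ for all other members of the list.

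The $y_c$ of a complete block have positive sum. Hence the $y_c$ of all children of a vertex have sum at least $-1/2$. The last member of a complete block has length at most $2\sum(1-\theta_c)\ell_c$, summed over the block. Therefore $\sum_v|y_v|\ell_v\le3\|\nu-z\|_{\delta_0}$.

Set $y_v=0$ at the root and

$$N(v)=\nu(v)+\sum_{c\text{ child of }v}y_c-y_v.$$

This is an integer greater than $-1$, hence nonnegative, and $N(V)=k$.

At each vertex $v$, reroute as much flow as possible that arrives from one child and leaves to another along the direct edge between the two children. This multiplies the cost by at most $2^{p-1}$. Afterwards $v$ sends at most $1/2$ to its children, and less than $1$ to its parent and siblings together. We thus have a flow $f$ with $\partial f=\nu-N$ whose total outflow at each $v$ is at most $3/2\le3\nu(v)$. Its cost for the lengths $\operatorname{dist}^p$ is some $E'\le3\cdot2^{p-1}\|\nu-z\|_{\delta_0}$.

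Let $q=2/3$ and $\nu_j=q^j\nu+(1-q^j)N$ for $j\ge0$. The flow $q^jf/3$ has boundary $\nu_j-\nu_{j+1}$, and its outflow at $v$ is at most $q^j\nu(v)\le\nu_j(v)$. So it can be carried out as a direct transport, and $W_p(\nu_j,\nu_{j+1})\le(q^jE')^{1/p}$. Since $\nu_j\to N$ and $q^{1/p}\le1-1/(3p)$, summation yields $W_p(\nu,N)\le3p\,(E')^{1/p}$. ∎

*Proof of Theorem 2.1.* The measure with a unit mass at each $s_i$ has $W_p$-distance at most $7E^{1/p}$ from $\nu$. Replacing each $s_i$ by a nearest point of $V$ at most doubles its distance to any point of $V$. This gives $z^*\in\mathbb Z^V$ with

$$\|\nu-z^*\|_{\delta_0}\le W_p(\nu,z^*)^p\le14^pE.$$

Apply Theorem 2.5 to $b_0=\nu$, and then Lemma 3.2. The resulting $N$ satisfies $W_p(\mu,N)\le(6+252p\gamma)E^{1/p}$. Take $N(v)$ centers at each $v$, and compute an optimal basic solution of the transportation problem from $\mu$ to these $k$ centers. It is a strongly balanced clustering of cost at most $W_p(\mu,N)^p$. If the original point weights are $1$ and $k$ divides $m$, it is integer by total unimodularity. ∎

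*Proof of Corollary 2.2.* Let $\mathbf c\in Q$ belong to the clustering of Theorem 2.1. By linear programming in the $\xi_{i,j}$, compute the lexicographically largest maximizer $\mathbf c'$ of $\langle\mathbf c,\cdot\rangle$ over $Q$. It is a vertex of $Q$, and $\|\mathbf c'\|\ge\|\mathbf c\|$. Now use (2.1) and [7, Theorem 2.1]. ∎

*Proof of Corollary 2.3.* For a class $C$, the sum $\sum_{x,y\in C}\operatorname{dist}(x,y)$ is between one and two times $|C|\min_s\sum_{x\in C}\operatorname{dist}(x,s)$, and $|C|=m/k$. ∎

*Proof of Proposition 2.4.* Consider an instance $a_1,\dots,a_{3q}$ of the strongly $\mathbb{NP}$-complete problem 3-PARTITION [15], with target $B$ and $B/4<a_i<B/2$. Put $L=\lceil B/(\lambda-1)\rceil$ and $\kappa_i=a_i+L$. Place $q$ groups of $B+3L$ points on the line, each of diameter at most $2^{-m}$, at mutual distance at least $1$.

If the instance is solvable, the optimum is at most $m2^{-mp}$. Otherwise every strongly balanced integer clustering has a cluster that meets two groups, since only three of the $\kappa_i$ can add up to $B+3L$. Its cost is then at least $2^{-p}$. For fixed centers some optimal assignment is integer, so this bound holds for fractional clusterings, too. ∎

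## 4. Local seminorms and rigidity

Let $\delta$ be a pseudometric on $V$. For $\rho:V\to[0,\infty[$ and $b\in\mathbb R^V$ we define

$$\begin{aligned}\|b\|_{\delta,\rho}&=\max\{\langle\psi,b\rangle:\psi\text{ is $\delta$-Lipschitz},\ |\psi|\le\rho\}\\&=\min\{\delta(f)+\langle\rho,|e|\rangle:b=\partial f+e\}.\end{aligned}\tag{4.1}$$

The equality is linear programming duality. Thus mass may be discarded or supplied at $v$ at the unit price $\rho(v)$. The minimum is a network flow problem whose feasible region does not depend on $\rho$. For integer $b$, its finitely many basic solutions are integer. The seminorm is monotone in $\delta$ and $\rho$, and $\|b\|_{\delta,\lambda\rho}\le\lambda\|b\|_{\delta,\rho}$ for $\lambda\ge1$.

For the *tent* $\tau_{v,r}=(r-\delta(v,\cdot))_+$ we abbreviate $\|b\|_{\delta,\tau_{v,r}}$ to $\|b\|_{\delta,v,r}$.

In this section we also need balls with centers outside $V$. The map $x\mapsto\delta(x,\cdot)$ into $(\mathbb R^V,\|\cdot\|_\infty)$ preserves distances, and we regard each point of $V$ as located at its image. A closed ball $B$ of this space, with center $c$ and radius $r(B)\ge0$, has the tent $\tau_B(x)=(r(B)-\|c-x\|_\infty)_+$. We put $\|b\|_B=\|b\|_{\delta,\tau_B}$. Two balls are *nonoverlapping* if the distance of their centers is at least the sum of their radii.

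**LEMMA 4.1.** *If $B_1,\dots,B_s$ are pairwise nonoverlapping and $\tau_{B_i}\le\rho$ for all $i$, then $\sum_i\|b\|_{B_i}\le\|b\|_{\delta,\rho}$.*

*Proof.* If $i\ne j$ and $\tau_{B_i}(x),\tau_{B_j}(y)>0$, then $\tau_{B_i}(x)+\tau_{B_j}(y)\le\delta(x,y)$. Hence optimal functions for the $B_i$ in (4.1) have disjoint supports, and their sum is $\delta$-Lipschitz. ∎

Now let $\rho\ge0$ be $\delta$-Lipschitz, $S=\{v:\rho(v)>0\}$, and $z\in\mathbb Z^V$. Each ball $B$ below comes with an *anchor* $v\in B\cap S$. We call $B$

- *small* if $16r(B)<\rho(v)$,
- *critical* if $\rho(v)\le16r(B)\le2\rho(v)$,
- *tight* if $\|z\|_B\ge r(B)$.

Let $U$ be the set of those points of $V$ that lie in a tight critical ball.

**LEMMA 4.2.** *The set $S\setminus U$ can be covered by pairwise disjoint tight small balls $B$, each of which satisfies $z(B\cap V)=0$ and $\|z\mathbf 1_{B\cap V}\|_\delta\le\|z\|_B$.*

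*Proof.* Call a family *admissible* if it consists of pairwise disjoint tight small balls and covers $S\setminus U$. There is an admissible family of balls of radius $0$. Choose an admissible family $\mathcal B$ with the fewest members.

We first make an observation. Suppose that a family of pairwise nonoverlapping tight small balls covers $S\setminus U$ and that two of its members intersect. Then there is an admissible family with fewer members. Indeed, two intersecting balls lie in a ball whose radius is the sum of their radii, and its tent dominates theirs. Replace them by this ball and keep the anchor with the larger value of $\rho$. The new ball is small or critical. If it is critical, discard it. Repeat until the balls are disjoint. Each new ball contains original balls whose radii add up to its own, so it is tight by Lemma 4.1. In particular, a discarded ball contains no point of $S\setminus U$. This proves the observation.

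Now take $B\in\mathcal B$ and increase its radius $r$ continuously, keeping its center and anchor. By (4.1), $\|z\|_B$ is continuous and piecewise linear in $r$. Its right derivative is the minimum of $\sum_{v\in B\cap V}|e(v)|$ over the optimal basic solutions $(f,e)$, hence a nonnegative integer. Stop at the first radius at which this derivative is $0$, or $B$ is critical, or $B$ touches another member of $\mathcal B$. Up to this radius $B$ remains tight.

If $B$ were critical, we could discard it. If it were small and touched another member, the observation would apply. Both contradict the choice of $\mathcal B$. So the family is still admissible, and some optimal $(f,e)$ has $e=0$ on $B\cap V$.

For $x\in B\cap V$ and $y\in V\setminus B$ we have $\delta(x,y)>\tau_B(x)$ and $\tau_B(y)=0$. Flow between $x$ and $y$ could therefore be replaced more cheaply by changes of $e$, so there is none. The restriction of $f$ to $B\cap V$ thus has boundary $z\mathbf 1_{B\cap V}$ and cost at most $\|z\|_B$. Treating the members of $\mathcal B$ one after the other proves the lemma. ∎

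The rigidity property follows.

**LEMMA 4.3.** *Let $\rho\ge0$ be $\delta$-Lipschitz, and suppose that $\|b\|_{\delta,v,r}\le r/4$ for all $v\in V$ and $0\le r\le\rho(v)$. Then*

$$\|b\|_{\delta,\rho}\le60\,\|b-z\|_{\delta,\rho}\qquad\text{for all }z\in\mathbb Z^V.$$

*Proof.* Put $\Delta=\|b-z\|_{\delta,\rho}$. A small or critical ball $B$ with anchor $v$ satisfies $\tau_B\le\tau_{v,2r(B)}\le\rho$, and hence $\|b\|_B\le r(B)/2$. If it is also tight, then

$$r(B)\le\|z\|_B\le2\|b-z\|_B.\tag{4.2}$$

Let $z'$ be the restriction of $z$ to the union of the balls of Lemma 4.2. Then $z'=z$ on $S\setminus U$ and $z'(V)=0$. By (4.2) and Lemma 4.1, $\|z'\|_\delta\le2\Delta$.

For each $u\in U$ choose a tight critical ball containing it. Scan these balls by nonincreasing radius, and keep each one that is disjoint from those kept before. Let the kept balls have radii $r_1,\dots,r_s$ and anchors $v_1,\dots,v_s$. Again by (4.2) and Lemma 4.1,

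$$\sum_j\rho(v_j)\le16\sum_jr_j\le32\Delta.$$

Put $\tau_j=\tau_{v_j,\rho(v_j)}$. For each $u\in U$ there is a $j$ with $\delta(u,v_j)\le4r_j\le\rho(v_j)/2$, and then $\rho(u)\le\frac32\rho(v_j)\le3\tau_j(u)$.

Now let $\psi$ be $\delta$-Lipschitz with $|\psi|\le\rho$. Define

$$\sigma_0=0,\qquad\sigma_j=3\max\{\tau_1,\dots,\tau_j\},\qquad\psi_j=\max\{-\sigma_j,\min\{\psi,\sigma_j\}\}.$$

Each $\psi_j$ is $3\delta$-Lipschitz, $\psi_0=0$, and $|\psi_j-\psi_{j-1}|\le3\tau_j$. Therefore

$$\langle\psi_s,b\rangle=\sum_j\langle\psi_j-\psi_{j-1},b\rangle\le6\sum_j\frac{\rho(v_j)}4\le48\Delta.$$

The function $\chi=\psi-\psi_s$ is $4\delta$-Lipschitz, satisfies $|\chi|\le\rho$, and vanishes outside $S\setminus U$. Hence

$$\langle\chi,b\rangle=\langle\chi,b-z\rangle+\langle\chi,z'\rangle\le4\Delta+8\Delta.$$

Adding the two estimates completes the proof. ∎

## 5. Hubs and shortened metrics

We turn to Theorem 2.5. Let $\mathrm{OPT}$ denote its minimum. From now on, $O(\cdot)$ hides only absolute constants.

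We may assume that $b_0$ is not integer. If $q$ is a common denominator of its entries, then $\mathrm{OPT}$ is at least $1/q$ times the least positive distance. After scaling $\delta_0$ we may therefore assume that it is integer, that different points have distance at least $16$, and that $\mathrm{OPT}\ge|V|$.

The algorithm works on increasing scales and gradually contracts the metric. For $s:V\to[0,\infty[$ let $\delta\ominus s$ be the path metric of the lengths $(\delta(x,y)-s(x)-s(y))_+$. Informally, the ball of radius $s(a)$ about each $a$ is contracted to a point.

**LEMMA 5.1.** *If $\psi$ is $\delta$-Lipschitz and $|\psi|\le\hat s:=\max_a\tau_{a,s(a)}$, then*

$$|\psi(x)-\psi(y)|\le\delta(x,y)-(\delta\ominus s)(x,y)\qquad(x,y\in V).$$

*Proof.* Choose $a,a'$ with $\hat s(x)=s(a)-\delta(a,x)$ and $\hat s(y)=s(a')-\delta(a',y)$. The path $x,a,a',y$ shows that $(\delta\ominus s)(x,y)\le(\delta(x,y)-\hat s(x)-\hat s(y))_+$. On the other hand, $|\psi(x)-\psi(y)|\le\min\{\delta(x,y),\hat s(x)+\hat s(y)\}$. ∎

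More generally, we call $\tilde\delta$ a *$(P,r)$-shortening* of $\delta$ if it is the path metric of nonnegative lengths $\ell$ with $\ell=\delta$ on the pairs disjoint from $P$ and $\delta-r\le\ell\le\delta$ on all other pairs. For such a shortening,

$$\|b\|_{\tilde\delta,v,t}\le\|b\|_{\delta,v,t}\qquad\text{if }t\le\tilde\delta(v,P).\tag{5.1}$$

Indeed, a path of length less than $t$ from $v$ avoids $P$. So the two tents coincide and vanish on $P$, while $\tilde\delta\le\delta$.

Fix a *root* $o\in V$. A state of the algorithm consists of an integer scale $R$, an integer pseudometric $\delta$, a vector $b\in b_0+\mathbb Z^V$, and a set $A\ni o$ of *hubs*. The hubs are the places where a rounding decision is pending. We maintain the invariants

$$\delta(a,a')\ge16R\quad\text{for different }a,a'\in A,\tag{I1}$$

$$\|b\|_{\delta,v,r}\le r/4\quad\text{for }v\in V,\ 0\le r\le\min\{R,\delta(v,A)\}.\tag{I2}$$

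They hold for the initial state $(1,\delta_0,b_0,V)$. With $R^+=100R$, a *stage* consists of three steps.

1. *Closing.* For $a\in A\setminus\{o\}$ find an integer $n_a$ minimizing $\|b-n_a\mathbf 1_a\|_{\delta,a,8R}$. Call $a$ *quiet* if the minimum is at most $R/16$. For quiet $a$ put $L_a(r)=\|b-n_a\mathbf 1_a\|_{\delta,a,r}$, and let $s(a)$ maximize $L_a(r)-r/16$ over the integers $r\in[R,8R]$. Let $A'$ consist of the other hubs, including $o$. Put $s=R$ on $A'$ and $s=0$ outside $A$, and set
$$\delta'=\delta\ominus s,\qquad b'=b-\sum_{a\text{ quiet}}n_a\mathbf 1_a.$$

2. *Opening.* Call $v$ *heavy* if $\delta'(v,A')\ge R^+$ and $\|b'\|_{\delta',v,R^+}>R/4$. Choose a maximal set $Y$ of heavy points with pairwise $\delta'$-distance at least $2R^+$. Put $H=A'\cup Y$.

3. *Growing.* Call $a,a'\in H$ *linked* if $\delta'(a,a')<20R^+$. Let $\delta^+$ be the path metric of the lengths that are $0$ for linked pairs and
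$$\bigl(\delta'(x,y)-2R^+\mathbf 1_H(x)-2R^+\mathbf 1_H(y)\bigr)_+$$
otherwise. Let $A^+$ contain one representative of each connected component of the graph of links on $H$, with $o\in A^+$.

The next state is $(R^+,\delta^+,b',A^+)$. We stop after the first stage in which $R^+$ is at least the diameter of $\delta_0$. Then $\delta^+=0$. Let $z_1$ be the sum of the vectors $n_a\mathbf 1_a$ over all stages and their quiet hubs, plus the multiple of $\mathbf 1_o$ that makes $z_1(V)=b_0(V)$.

This takes polynomial time. There are polynomially many stages, and each seminorm is the value of a linear program. The function minimized by $n_a$ is convex, and $|n_a|\le2\sum_v|b(v)|$. So $n_a$ is found by binary search, and all encoding lengths stay polynomial. By (4.1), $L_a$ is concave between consecutive values of $\delta(a,\cdot)$. Hence $s(a)$ is found by one binary search in each of these intervals.

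**LEMMA 5.2.** *In each stage, $R\le s(a)\le2R$ for $a\in A$, and*

$$\min\{12R,\delta'(a,x)\}=\min\{12R,(\delta(a,x)-s(a))_+\}\qquad(a\in A,\ x\in V).\tag{5.2}$$

*Moreover, (I2) holds for $(R,\delta',b',A')$, and (I1) and (I2) hold for the next state.*

*Proof.* For quiet $a$, comparison with $r=R$ gives $s(a)\le R+16L_a(8R)\le2R$. In the definition of $\delta'$, a path from $a$ that reaches another hub has length at least $12R$ by (I1). Any other simple path from $a$ to $x$ has length at least $(\delta(a,x)-s(a))_+$, and the direct edge has at most this length. This proves (5.2).

Let $a$ be quiet, and let $r$ be an integer in $[1,2R]$. Let $\psi$ and $\chi$ attain the maxima that define $L_a(s(a))$ and $\|b'\|_{\delta',a,r}$, respectively. By Lemma 5.1, $\psi+\chi$ is $\delta$-Lipschitz. By (5.2), $|\psi+\chi|\le(s(a)+r-\delta(a,\cdot))_+$, and $\chi$ vanishes at all other hubs. The choice of $s(a)$ now yields

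$$\|b'\|_{\delta',a,r}\le L_a(s(a)+r)-L_a(s(a))\le r/16.$$

The left-hand side is monotone in $r$, and it is linear on $[0,1]$ because $\delta'$ is integer. Thus it is at most $r/8$ for all real $r\in[0,2R]$.

Now let $r\le\min\{R,\delta'(v,A')\}$. If $\delta'(v,a)<r$ for some quiet $a$, then $\|b'\|_{\delta',v,r}\le\|b'\|_{\delta',a,2r}\le r/4$. Otherwise $r\le\delta'(v,A)$, and the same bound follows from (5.1) and (I2), since $b'=b$ outside $A$. This proves (I2) for $(R,\delta',b',A')$.

In the definition of $\delta^+$, a path between different link components contains a section that joins two unlinked points of $H$ and has no interior point in $H$. Its length is at least $20R^+-4R^+$, which proves (I1) for the next state. Considering the first point of $H$ on a path, we also get

$$\delta^+(x,A^+)=\delta^+(x,H)=(\delta'(x,H)-2R^+)_+.\tag{5.3}$$

Finally, let $0<r\le\min\{R^+,\delta^+(v,A^+)\}$. Then $\delta'(v,H)>2R^+$, so $v$ is not heavy by the maximality of $Y$. Hence $\|b'\|_{\delta',v,r}\le R/4\le r/4$ if $r\ge R$. For $r\le R$ the bound $r/4$ was proved above. Now apply (5.1). ∎

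Next we charge the hubs to the optimum. Let $z^*$ be optimal, put $g=b_0-z^*$, and let $f^*$ be a flow with $\partial f^*=g$ and $\delta_0(f^*)=\mathrm{OPT}$. Since $\langle\psi,g\rangle=\sum_{x,y}f^*(x,y)(\psi(x)-\psi(y))$, Lemma 5.1 shows for any pseudometrics $\delta,\tilde\delta$ that

$$\|g\|_{\delta,\hat s}\le\delta(f^*)-\tilde\delta(f^*)\qquad\text{if }\tilde\delta\le\delta\ominus s.\tag{5.4}$$

In every state, $b-g$ is integer. Let $\tau$ be $\delta$-Lipschitz with $0\le\tau\le\lambda R$, where $\lambda\ge1$. By (I2), Lemma 4.3 applies to $\rho=\min\{R,\delta(\cdot,A),\tau\}$, and it yields

$$\|b\|_{\delta,\min\{\delta(\cdot,A),\tau\}}\le60\lambda\,\|g\|_{\delta,\tau}.\tag{5.5}$$

By Lemma 5.2, the same holds with $\delta',b',A'$ in place of $\delta,b,A$.

Let $D=\delta(f^*)-\delta^+(f^*)$ denote the *drop* of a stage. The drops add up to $\mathrm{OPT}$. We have $\delta^+\le\delta\ominus8R\mathbf 1_{A'}$ and $\delta^+\le\delta'\ominus R^+\mathbf 1_Y$. Hence Lemma 4.1 and (5.4) give

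$$\sum_{a\in A'}\|g\|_{\delta,a,8R}\le D,\qquad\sum_{v\in Y}\|g\|_{\delta',v,R^+}\le D.\tag{5.6}$$

**LEMMA 5.3.** *The sum of $R\,\bigl(|A\setminus\{o\}|+|H\setminus\{o\}|\bigr)$ over all stages is $O(\mathrm{OPT})$.*

*Proof.* For $v\in Y$, the $\delta'$-tent of radius $R^+$ about $v$ is bounded by $\delta'(\cdot,A')$. So (5.5) gives $R/4<6000\,\|g\|_{\delta',v,R^+}$.

Let $a\in A'\setminus\{o\}$ and $\tau=\tau_{a,8R}$. By (I1), the function $\rho=\min\{\delta(\cdot,a),\tau\}$ equals $\min\{\delta(\cdot,A),\tau\}$. Hence (5.5) gives $\|b-g\|_{\delta,\rho}\le481\|g\|_{\delta,\tau}$.

Take an optimal integer representation $b-g=\partial f+e$ in (4.1). At each point $x$ with $\rho(x)=\delta(x,a)$, ship the amount $e(x)$ to or from $a$ instead. This does not change the cost, and it shows that $\|b-g-n\mathbf 1_a\|_{\delta,\tau}\le\|b-g\|_{\delta,\rho}$ for some integer $n$. As $a$ is not quiet,

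$$R/16<\|b-n\mathbf 1_a\|_{\delta,\tau}\le482\,\|g\|_{\delta,a,8R}.$$

By (5.6), $R\,|H\setminus\{o\}|=O(D)$. It remains to note that $A^+\subset H$ and that $R|A|=|V|\le\mathrm{OPT}$ in the first stage. ∎

## 6. Returning to the original metric

The vector $z_1$ was chosen with respect to contracted metrics. We now show that a short set of edges compensates for all contractions. Such edges are affordable however much flow uses them, since flows matter only modulo $1$.

For a set $F$ of pairs of points, let $\operatorname{len}(F)$ be its total $\delta_0$-length. Let $\delta_F$ be the path metric of the lengths that are $0$ on $F$ and equal to $\delta_0$ elsewhere.

Number the closing and growing steps consecutively, and let $\delta_j$ be the pseudometric after the $j$th of them. Then $\delta_j$ is a $(P_j,r_j)$-shortening of $\delta_{j-1}$, where

$$(P_j,r_j)=\begin{cases}(A,\,200R)&\text{for a closing step},\\(H,\,20R^+)&\text{for a growing step}.\end{cases}$$

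Note that $o\in P_j$ and $r_{j+1}=10r_j$. By Lemma 5.3,

$$\sum_jr_j\,|P_j\setminus\{o\}|=O(\mathrm{OPT}).\tag{6.1}$$

**LEMMA 6.1.** *One can compute in polynomial time a set $F$ with $\operatorname{len}(F)=O(\mathrm{OPT})$ such that $\delta_F$ vanishes on all linked pairs of all stages and*

$$\delta_F\le2\delta_j+16r_j\qquad\text{for all }j\ge1.\tag{6.2}$$

*Proof.* We build $F$ together with a function $w\ge0$ that is constant on the components of the graph $(V,F)$. Put $\eta=\delta_F\ominus w$ and $W=\max w$. Initially $F=\emptyset$ and $w=0$. After round $j$ we shall have $W=w(o)=4r_j$ and

$$\text{(i)}\ \ \eta\le\delta_j,\qquad\qquad\text{(ii)}\ \ \delta_F\le2\eta+4W.$$

Conditions (i) and (ii) hold initially, with $j=0$. Let $\Phi$ be the sum of the values of $w$ over the components not containing $o$.

In round $j$, write $r=r_j$. We first raise $w$ to $4r$ on each component that meets $P_j$. This increases $\Phi$ by at most $4r|P_j\setminus\{o\}|$. Let $\eta,w,W$ refer to the situation before the raise, so that $5W\le2r$, and let $\tilde\eta\le\eta$ be the new pseudometric. We claim that

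$$\tilde\eta(a,y)\le(\eta(a,y)-r)_+\qquad(a\in P_j,\ y\in V).\tag{6.3}$$

If $\eta(a,y)\le r$, then $\delta_F(a,y)\le2r+4W\le4r$ by (ii), and so $\tilde\eta(a,y)=0$. Otherwise, a shortest $\eta$-path from $a$ to $y$ has consecutive points $u,v$ with $\eta(a,u)\le r<\eta(a,v)$. Then $\eta(a,v)=\eta(a,u)+\delta_F(u,v)-w(u)-w(v)$, and (ii) gives

$$\delta_F(a,v)-4r-w(v)\le\eta(a,v)+\eta(a,u)+5W-4r\le\eta(a,v)-r.$$

Hence $\tilde\eta(a,v)\le\eta(a,v)-r$, and (6.3) follows. Since $\eta\le\delta_{j-1}$, we conclude that $\tilde\eta$ is bounded by each of the lengths defining $\delta_j$. This establishes (i).

Now let $\eta,w,W$ refer to the current situation. We restore (ii). Suppose that $\delta_F(x,y)>2\eta(x,y)+4W$. Take a shortest $\eta$-path $x=u_0,\dots,u_l=y$ with at most one point in each component, and put

$$\Sigma=\sum_{i=0}^lw(u_i),\qquad\Lambda=\sum_{i=1}^l\delta_F(u_{i-1},u_i).$$

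Then $2\eta(x,y)+4W<\Lambda\le\eta(x,y)+2\Sigma$, and therefore $\Lambda<4(\Sigma-W)$.

Connect the $u_i$ by adding edges of total length at most $\Lambda$ to $F$. Give the merged component the largest value of $w$ among its parts. This does not increase $\eta$. Since $w(o)=W$, it decreases $\Phi$ by at least $\Sigma-W$. Repeat until (ii) holds. Each repetition merges components, so there are fewer than $|V|$ repetitions in total.

The edges added in all rounds have total length at most $16\sum_jr_j|P_j\setminus\{o\}|$. Conditions (i) and (ii) imply (6.2), which persists when $F$ is enlarged.

Finally, for each growing step $j$ take a spanning forest of the graph of links. It has at most $|P_j\setminus\{o\}|$ edges, each of $\delta_F$-length at most $16r_j$ by (6.2). Add corresponding shortest paths to $F$. The bound on $\operatorname{len}(F)$ now follows from (6.1). ∎

**LEMMA 6.2.** $\|b_0-z_1\|_{\delta_F}=O(\mathrm{OPT})$.

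*Proof.* Let $\varphi$ be $\delta_F$-Lipschitz. We flatten $\varphi$ step by step until it is constant, and we bound the effect of each modification.

Let $t=6402$. Put $h_j=R$ for a closing step and $h_j=R^+$ for a growing step, so that $r_j\le200h_j$. Any two points $a,a'\in P_j$ satisfy $\delta_F(a,a')=0$ or $\delta_j(a,a')\ge h_j$, by Lemmas 5.2 and 6.1. In both cases (6.2) yields $|\varphi(a)-\varphi(a')|\le t\delta_j(a,a')$. Hence the functions

$$\underline\varphi_j=\max_{a\in P_j}\bigl(\varphi(a)-t\delta_j(a,\cdot)\bigr),\qquad\overline\varphi_j=\min_{a\in P_j}\bigl(\varphi(a)+t\delta_j(a,\cdot)\bigr)$$

satisfy $\underline\varphi_j\le\overline\varphi_j$, and both agree with $\varphi$ on $P_j$. Define

$$\varphi_0=\varphi,\qquad\varphi_j=\max\bigl\{\underline\varphi_j,\min\{\varphi_{j-1},\overline\varphi_j\}\bigr\},\qquad\psi_j=\varphi_{j-1}-\varphi_j.$$

Then $\varphi_j=\varphi$ on $P_j$.

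By induction, $\varphi_j$ is $t\delta_j$-Lipschitz. Indeed, it is $t\delta_{j-1}$-Lipschitz, which takes care of the pairs disjoint from $P_j$. For $a\in P_j$ we have $|\varphi_j(y)-\varphi_j(a)|\le t\delta_j(a,y)$ by construction. In particular, $\psi_j$ is $2t\delta_{j-1}$-Lipschitz.

By (6.2), $\underline\varphi_j\le\varphi+16r_j$ and $\overline\varphi_j\ge\varphi-16r_j$. So, again by induction, $|\varphi_j-\varphi|\le16r_j$. Using (6.2) once more, we obtain

$$\begin{aligned}|\psi_j(x)|&\le\max_{a\in P_j}\bigl(|\varphi_{j-1}(x)-\varphi(a)|-t\delta_j(a,x)\bigr)_+\\&\le\bigl(32r_j-(t-2)\delta_j(x,P_j)\bigr)_+\le t\bigl(h_j-\delta_j(x,P_j)\bigr)_+.\end{aligned}\tag{6.4}$$

Let $b_j$ be the current vector after step $j$. The difference $b_{j-1}-b_j$ is supported on $P_j$, where $\varphi_j=\varphi$. Therefore

$$\langle\varphi_{j-1},b_{j-1}\rangle-\langle\varphi_j,b_j\rangle=\langle\psi_j,b_{j-1}\rangle+\langle\varphi,b_{j-1}-b_j\rangle.$$

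The last $\varphi_j$ is the constant $\varphi(o)$. Summation and the definition of $z_1$ give

$$\langle\varphi,b_0-z_1\rangle=\sum_j\langle\psi_j,b_{j-1}\rangle.\tag{6.5}$$

*Closing steps.* Here $b_{j-1}=b$. The function $\psi_j$ vanishes on $A$, because $A\subset P_{j-1}$ or $j=1$. By (6.4) and (5.2), $|\psi_j|\le t\max_{a\in A}\tau_{a,3R}$, with tents taken with respect to $\delta$. These tents have disjoint supports. So $\psi_j=\sum_{a\in A}\chi_a$, where $\chi_a$ is the restriction of $\psi_j$ to the support of $\tau_{a,3R}$. Each $\chi_a$ is $2t\delta$-Lipschitz and satisfies

$$|\chi_a|\le2t\min\{\delta(\cdot,A),\tau_{a,8R}\}.$$

If $a$ is quiet, then $\langle\chi_a,b\rangle=\langle\chi_a,b-n_a\mathbf 1_a\rangle\le2tR/16$. If $a\in A'$, then $\langle\chi_a,b\rangle\le960t\,\|g\|_{\delta,a,8R}$ by (5.5). By (5.6) and Lemma 5.3, the closing steps contribute $O(\mathrm{OPT})$ to (6.5).

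*Growing steps.* Here $b_{j-1}=b'$, and $\psi_j$ vanishes on $A'\subset P_{j-1}\cap P_j$. Put $\tau=(3R^+-\delta'(\cdot,H))_+$. By (6.4) and (5.3), $|\psi_j|\le2t\min\{\delta'(\cdot,A'),\tau\}$. Thus (5.5) with $\lambda=300$ gives

$$\langle\psi_j,b'\rangle\le36000\,t\,\|g\|_{\delta',\tau}.$$

The following closing step has $s\ge R^+$ on $A^+$, and each point of $H$ is at $\delta^+$-distance $0$ from its representative in $A^+$. Hence

$$\delta_{j+1}(x,y)\le\bigl(\delta^+(x,y)-R^+\mathbf 1_H(x)-R^+\mathbf 1_H(y)\bigr)_+,$$

and so $\delta_{j+1}\le\delta'\ominus3R^+\mathbf 1_H$. This remains true for the last step if we put $\delta_{j+1}=0$. By (5.4),

$$\|g\|_{\delta',\tau}\le\delta_{j-1}(f^*)-\delta_{j+1}(f^*).$$

These bounds telescope over the growing steps to at most $\mathrm{OPT}$. So the growing steps also contribute $O(\mathrm{OPT})$ to (6.5). ∎

*Proof of Theorem 2.5.* Compute $z_1$ and $F$. Then compute a cheapest flow $f$ with $\partial f=b_0-z_1$ for the lengths that are $0$ on $F$ and equal to $\delta_0$ elsewhere. Its cost is $\|b_0-z_1\|_{\delta_F}$.

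On the edges of $F$, replace each value of $f$ by its fractional part. The new flow has boundary $b_0-z$ for some $z\in\mathbb Z^V$ with $z(V)=b_0(V)$, and we output $z$. By Lemmas 6.1 and 6.2,

$$\|b_0-z\|_{\delta_0}\le\|b_0-z_1\|_{\delta_F}+2\operatorname{len}(F)=O(\mathrm{OPT}).\qquad∎$$

## 7. Final remarks

The constants have been chosen for ease of verification, and the resulting $\gamma_p$ are very large. Theorem 2.1 thus shows that the problem is approximable within a constant, but it does not provide a ratio of practical size. Its output can be used to initialize the weight-balanced $k$-means method of [4]. That method never increases the total squared error, so the guarantee carries over to its result.

Two natural extensions are not covered by our proof. One is to weak balancing constraints, where the cluster weights may vary in a common interval; this includes uniform capacitated $k$-means with spare capacity. The other is to unequal prescribed weights, where Proposition 2.4 shows that some tolerance in the weights is unavoidable.
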